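\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\spans}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ne}{\mathcal{N}_{\epsilon}}
\newcommand{\Rl}{\mathcal{R}_{\ell}}
\newcommand{\XX}{\mathcal{X}}

\title{Short proofs of the convergence and accuracy bounds for LSQR-based null space computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical null vectors of a large matrix can be obtained as residuals of least squares problems. Huang recently built two algorithms on this principle and proved, in exact arithmetic, a convergence bound for the single-vector algorithm LSQRNV and an accuracy bound for its deflated version LSQRNS. Short, self-contained proofs of both theorems are given here under the original hypotheses. These require that each starting vector have a nonzero component in the numerical null space and that the residual polynomial stay close to one on the small eigenvalues; the second theorem also restricts the stopping tolerance. The convergence bound follows from one inner product with a Chebyshev test vector. The accuracy bound follows from Gershgorin's theorem for one Gram matrix, without induction over the deflation steps. Both bounds are sharpened in the process.
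\end{abstract}

\noindent\textbf{Key words.} numerical null space, LSQR algorithm, Chebyshev polynomial, deflation, canonical angles

\smallskip
\noindent\textbf{MSC codes.} 65F10, 65F20, 15A03

\section{Introduction}\label{sec:1}
A basis for the null space of a matrix $A\in\mathbb{R}^{M\times N}$ is needed in constrained optimization, structural analysis and rank determination. Classical methods, such as that of Gotsman and Toledo \cite{gotsman}, obtain it from a sparse factorization. For matrices that are too large to factorize, Kressner and Shao \cite{kressner} use a randomized small-block Lanczos method.

Another approach rests on the fact that the optimal residual of $\min_z\|y-A^Tz\|$ is a null vector of $A$. Choi \cite{choi} computes null vectors from such residuals, and Avron, Druinsky and Toledo \cite{avron} use the forward error of LSQR \cite{paige} in a related way to estimate the smallest singular value. Huang \cite{huang} develops the approach into the algorithms LSQRNV, for one numerical null vector, and LSQRNS, for the whole numerical null space. The analysis in \cite{huang} has two main results. The first, \cite[Theorem~3.2]{huang}, bounds the angle between the $i$th iterate and the numerical null space. Its proof compares the LSQR polynomial with a second optimal polynomial through a chain of two-sided norm estimates. The second, \cite[Theorem~4.4]{huang}, bounds the error of the computed subspace. Its proof follows the Gram--Schmidt process step by step in two lemmas and then resolves the resulting nonlinear recurrence by induction.

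In this paper, we prove both results by direct arguments. For the first, we take the inner product of the iterate with one explicit test vector, which gives a quadratic inequality for the sine of the angle. For the second, we note that the Gram--Schmidt process does not change the span, so it need not be analyzed. The null space components of the unorthogonalized outputs are already nearly orthogonal, and Gershgorin's theorem handles all of them at once.

Our bounds are stated in terms of the \emph{drift} $\eta$, the relative change that the iteration makes to the null space component of the starting vector. We work in exact arithmetic and assume that this component is nonzero and that $\eta<1$. For the subspace bound we also need the stopping tolerance and the drift to be small relative to the number of vectors. The hypotheses of \cite{huang} imply these conditions wherever they are needed, and the two theorems are recovered in full as Corollaries~\ref{cor:conv} and~\ref{cor:space}.

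The polynomial form of the iterates, the residual orthogonality, the drift estimate \eqref{eq:driftDelta} and the residual bound \eqref{eq:acc} all occur in \cite{huang}, as does the use of the orthogonality of each starting vector to the earlier outputs. We rederive what we need. The Chebyshev polynomial is the usual one from the theory of conjugate gradients \cite{greenbaum}. Measuring a subspace through a nonorthonormal basis with a controlled Gram matrix is a classical device; see the generalized $\sin\theta$ theorem of Davis and Kahan \cite{davis}. For a related study of the loss of orthogonality under deflation, see Lin, Lu and Bai \cite{lin}.

Section~\ref{sec:2} recalls LSQRNV and fixes the notation. Section~\ref{sec:3} proves the convergence bound, section~\ref{sec:4} proves the accuracy bound for LSQRNS, and section~\ref{sec:5} contains closing remarks.

\section{The LSQRNV algorithm}\label{sec:2}
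Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. Let $\sigma_1^2\ge\dots\ge\sigma_N^2$, with $\sigma_j\ge0$, be the eigenvalues of $A^TA$. As in \cite{huang}, we scale $A$ so that $\sigma_1=1$, which does not affect the iterates. Fix a numerical rank $\ell$ with $1\le\ell<N$ and $\sigma_\ell>\sigma_{\ell+1}$, and put
\[
 n=N-\ell,\qquad \epsilon=\sigma_{\ell+1},\qquad
 \kappa=\frac1{\sigma_\ell},\qquad \rho=\frac{\kappa-1}{\kappa+1}.
\]
Let $\Rl$ be the span of the eigenvectors for $\sigma_1^2,\dots,\sigma_\ell^2$, and let $\Ne=\Rl^{\perp}$ be the numerical null space. Denote by $P$ and $Q=I-P$ the orthogonal projectors onto $\Rl$ and $\Ne$. They commute with $A^TA$, and for $x\ne0$,
\[
 \|Px\|=\|x\|\sin\angle(\Ne,x),\qquad \|Qx\|=\|x\|\cos\angle(\Ne,x).
\]

Given a unit vector $y$, LSQRNV applies LSQR to $\min_z\|y-A^Tz\|$ and uses the residuals as its iterates. At step $i\ge1$, LSQR minimizes over the Krylov subspace $\mathcal K_i(AA^T,Ay)$. Hence the iterate $x_i$ is the shortest vector of the affine space
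\[
 \mathcal A_i=\{\psi(A^TA)y:\ \psi\in\Psi_i\},
\]
where $\Psi_i$ is the set of real polynomials of degree at most $i$ with $\psi(0)=1$. The shortest vector of an affine space is orthogonal to the difference of any two of its elements, so
\begin{equation}\label{eq:orth}
 x_i^Tw=\|x_i\|^2\qquad\text{for all } w\in\mathcal A_i .
\end{equation}
For a tolerance $\varepsilon>0$, the algorithm accepts a nonzero iterate when
\begin{equation}\label{eq:stop}
 \|Ax_i\|\le\varepsilon\|x_i\|.
\end{equation}

The hypotheses of \cite{huang} involve the following quantity. Write $x_i=\psi_i(A^TA)y$ with $\psi_i(\varsigma)=1+\varsigma\phi_i(\varsigma)\in\Psi_i$. Let $1+\varsigma\hat\phi_i(\varsigma)$ minimize $\|\psi(A^TA)Py\|$ over $\psi\in\Psi_i$. If these polynomials are not unique, any choice will do. Then
\[
 \Delta_i=\max_{0\le\varsigma\le\epsilon^2}\max\{|\phi_i(\varsigma)|,|\hat\phi_i(\varsigma)|\}.
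\]
The polynomial $\hat\phi_i$ plays no role in our proofs.

\section{Convergence and accuracy of LSQRNV}\label{sec:3}
Suppose that $y\notin\Rl$, so that $\theta=\angle(\Ne,y)<\pi/2$. We define the drift at step $i$ by
\begin{equation}\label{eq:drift}
 \eta_i=\frac{\|Qx_i-Qy\|}{\|Qy\|}.
\end{equation}
We have $Qx_i-Qy=A^TA\,\phi_i(A^TA)Qy$, and the eigenvalues of $A^TA$ on $\Ne$ lie in $[0,\epsilon^2]$. Therefore
\begin{equation}\label{eq:driftDelta}
 \eta_i\le\Delta_i\epsilon^2 .
\end{equation}
Since $\|Qy\|=\cos\theta$, the triangle inequality gives
\begin{equation}\label{eq:lower}
 \|x_i\|\ge\|Qx_i\|\ge(1-\eta_i)\cos\theta .
\end{equation}

The test vector comes from the standard Chebyshev polynomial, which damps the large eigenvalues and does not amplify the small ones.

\begin{lemma}\label{lem:cheb}
For each $i\ge1$ there is a vector $w\in\mathcal A_i$ with $\|Pw\|\le2\rho^i\sin\theta$ and $\|Qw\|\le\cos\theta$.
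\end{lemma}

\begin{proof}
It suffices to take $w=\chi(A^TA)y$, where $\chi\in\Psi_i$ satisfies $|\chi|\le2\rho^i$ on $[\kappa^{-2},1]$ and $|\chi|\le1$ on $[0,\kappa^{-2}]$. If $\kappa=1$, let $\chi(\varsigma)=(1-\varsigma)^i$. Otherwise, with $T_i$ the Chebyshev polynomial of the first kind, let
\[
 \chi(\varsigma)=\frac{T_i(\lambda(\varsigma))}{T_i(\lambda(0))},\qquad
 \lambda(\varsigma)=\frac{\kappa^2+1-2\kappa^2\varsigma}{\kappa^2-1}.
\]
The first bound holds because $\lambda$ maps $[\kappa^{-2},1]$ onto $[-1,1]$, where $|T_i|\le1$, and $T_i(\lambda(0))=(\rho^i+\rho^{-i})/2$. The second holds because $\lambda$ maps $[0,\kappa^{-2}]$ onto $[1,\lambda(0)]$, where $T_i$ is positive and increasing.
\end{proof}

We can now prove the convergence bound.

\begin{theorem}\label{thm:conv}
If $y\notin\Rl$ and $\eta_i<1$, then $x_i\neq0$ and
\begin{equation}\label{eq:conv}
 \sin\angle(\Ne,x_i)\le 2\tan\angle(\Ne,y)\left(\frac{\kappa-1}{\kappa+1}\right)^{i}+\sqrt{\eta_i}.
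\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:lower}, $x_i\ne0$. Put $\alpha=\angle(\Ne,x_i)$ and $t=2\rho^i\tan\theta$, and take $w$ from Lemma~\ref{lem:cheb}. Splitting the inner product \eqref{eq:orth} along $\Rl$ and $\Ne$ gives
\[
 \|x_i\|=\frac{x_i^Tw}{\|x_i\|}\le\|Pw\|\sin\alpha+\|Qw\|\cos\alpha\le(t\sin\alpha+\cos\alpha)\cos\theta .
\]
On the other hand, $\|x_i\|\cos\alpha\ge(1-\eta_i)\cos\theta$ by \eqref{eq:lower}. Hence $1-\eta_i\le t\sin\alpha+\cos^2\alpha$, that is,
\[
 \sin\alpha\,(\sin\alpha-t)\le\eta_i .
\]
If $\sin\alpha>t+\sqrt{\eta_i}$, both factors on the left would exceed $\sqrt{\eta_i}$. This proves \eqref{eq:conv}.
\end{proof}

Inserting \eqref{eq:driftDelta} into \eqref{eq:conv} gives the first theorem of \cite{huang}, with room to spare.

\begin{corollary}[{\cite[Theorem~3.2]{huang}}]\label{cor:conv}
If $y\notin\Rl$ and $\Delta_i\epsilon^2<1$, then
\[
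 \sin\angle(\Ne,x_i)\le 2\rho^i\tan\angle(\Ne,y)+\sqrt{\Delta_i}\,\epsilon
 \le\frac{2\tan\angle(\Ne,y)}{1-\Delta_i\epsilon^2}\left(\frac{\kappa-1}{\kappa+1}\right)^{i}
 +\frac{2\sqrt{\Delta_i}\,\epsilon}{1-\Delta_i\epsilon^2}.
\]
\end{corollary}

\begin{remark}\label{rem:sharp}
The coefficient $1$ of $\sqrt{\eta_i}$ and of $\sqrt{\Delta_i}\,\epsilon$ cannot be reduced. Take $A=\diag(1,\epsilon)$ with $0<\epsilon<1$, $\ell=1$, and $y$ parallel to $(\epsilon^{3/2},1)^T$. Then $\rho=0$, $\phi_1=-\|Ay\|^2/\|A^TAy\|^2=-1/\epsilon$ and $\hat\phi_1=-1$, so $\eta_1=\Delta_1\epsilon^2=\epsilon$. The iterate $x_1$ is parallel to $(-\sqrt\epsilon,1)^T$. Thus $\sin\angle(\Ne,x_1)/\sqrt{\eta_1}=(1+\epsilon)^{-1/2}$, which tends to $1$ as $\epsilon\to0$.
\end{remark}

Finally, $\|Ax\|^2=\|APx\|^2+\|AQx\|^2\ge\sigma_\ell^2\|Px\|^2$ for every $x$. Consequently, every nonzero iterate that passes the test \eqref{eq:stop} satisfies
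\begin{equation}\label{eq:acc}
 \sin\angle(\Ne,x_i)\le\kappa\varepsilon .
\end{equation}
This is \cite[Theorem~3.3]{huang}, and the argument is the one given there.

\section{The LSQRNS algorithm}\label{sec:4}

\subsection{Deflation}
LSQRNS starts from $\XX_0=\{0\}$. Its $k$th cycle runs LSQRNV from a unit vector $y_k\perp\XX_{k-1}$ until, at some step $i_k$, a nonzero iterate passes the test \eqref{eq:stop}. The normalized iterate $\tilde x_k$ is then orthonormalized against the earlier vectors. After $m$ such cycles, the algorithm holds an orthonormal basis matrix $X_m$ of
\[
 \XX_m=\spans\{\tilde x_1,\dots,\tilde x_m\}.
\]
The orthonormalization never breaks down: \eqref{eq:orth} with $w=y_k$ shows that $\tilde x_k^Ty_k\ne0$, so $\tilde x_k\notin\XX_{k-1}$. The vectors $y_k$ are drawn at random in \cite{huang}, but their distribution is irrelevant here.

For $m\le n$, the error of $\XX_m$ is measured by the sines of the canonical angles,
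\[
 \|\sin\angle(\Ne,\XX_m)\|_F=\|PX_m\|_F\le\sqrt m .
\]
With $\eta_{i_k}$ and $\Delta_{i_k}$ referring to the $k$th cycle, define
\[
 \vartheta_m=\max_{k\le m}\angle(\Ne,y_k),\qquad
 \tau_m=\max_{k\le m}\eta_{i_k},\qquad
 \delta_m=\max_{k\le m}\Delta_{i_k}.
\]
If $\vartheta_m<\pi/2$, then $\tau_m$ is defined, and $\tau_m\le\delta_m\epsilon^2$ by \eqref{eq:driftDelta}.

\subsection{Accuracy of the computed subspace}
We estimate the error directly from the vectors $\tilde x_1,\dots,\tilde x_m$.

\begin{theorem}\label{thm:space}
Suppose that $m$ cycles have been completed, where $1\le m\le n$, and that $\vartheta_m<\pi/2$ and $\tau_m<1$. Put
\[
 \omega_m=\frac{\kappa\varepsilon\tan\vartheta_m+\tau_m}{1-\tau_m}.
\]
If $(m-1)\omega_m<1$, then
\begin{equation}\label{eq:space}
 \|\sin\angle(\Ne,\XX_m)\|_F\le\frac{\sqrt m\,\kappa\varepsilon}{\sqrt{1-(m-1)\omega_m}} .
\end{equation}
\end{theorem}

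\begin{proof}
Put $s=\kappa\varepsilon$ and $Z=[\tilde x_1,\dots,\tilde x_m]$. Split the Gram matrix into positive semidefinite parts,
\[
 Z^TZ=S+H,\qquad S=Z^TPZ,\qquad H=Z^TQZ .
\]
By \eqref{eq:acc}, $\|P\tilde x_j\|\le s$ for all $j$. Hence $\tr S\le ms^2$ and $H_{jj}\ge1-s^2$.

Let $j<k\le m$, let $x$ be the last iterate of cycle $k$, and let $\theta=\angle(\Ne,y_k)$. Since $\tilde x_j\perp y_k$, we have $\tilde x_j^TQy_k=-(P\tilde x_j)^TPy_k$, which is at most $s\sin\theta$ in modulus. By \eqref{eq:drift} and \eqref{eq:lower},
\[
 |H_{jk}|=\frac{|\tilde x_j^TQy_k+\tilde x_j^T(Qx-Qy_k)|}{\|x\|}
 \le\frac{s\sin\theta+\tau_m\cos\theta}{(1-\tau_m)\cos\theta}\le\omega_m .
\]
As $H$ is symmetric, Gershgorin's theorem gives $H\succeq hI$ with $h=1-s^2-(m-1)\omega_m$.

The claim \eqref{eq:space} reads $\|PX_m\|_F^2\le ms^2/(s^2+h)$, where $s^2+h>0$. If $h\le0$, the right-hand side is at least $m$ and there is nothing to prove. If $h>0$, then $X_mX_m^T=Z(S+H)^{-1}Z^T$ and $(S+H)^{-1}\preceq(S+hI)^{-1}$. With $\mu_1,\dots,\mu_m\ge0$ the eigenvalues of $S$, it follows that
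\[
 \|PX_m\|_F^2=\tr\bigl(S(S+H)^{-1}\bigr)\le\tr\bigl(S(S+hI)^{-1}\bigr)
 =\sum_{k=1}^m\frac{\mu_k}{\mu_k+h}\le\frac{ms^2}{s^2+h}.
\]
The last step holds because $\mu/(\mu+h)$ is concave and increasing for $\mu\ge0$, and the mean of the $\mu_k$ is at most $s^2$.
\end{proof}

The second theorem of \cite{huang} is a special case.

\begin{corollary}[{\cite[Theorem~4.4]{huang}}]\label{cor:space}
Suppose that $n$ cycles have been completed, that $\vartheta_n<\pi/2$ and $\delta_n\epsilon^2\le1$, and that
\begin{equation}\label{eq:cond}
 \varepsilon<\frac1{\kappa\tan\vartheta_n}\left(\frac{1-\delta_n\epsilon^2}{n-1}-2\sqrt{\delta_n}\,\epsilon\right).
\end{equation}
Then, for $m=1,\dots,n$,
\[
 \|\sin\angle(\Ne,\XX_m)\|_F\le\frac{\sqrt m\,\kappa\varepsilon}{\sqrt{1-(m-1)\hat\omega_m}}
 \qquad\text{with}\qquad
 \hat\omega_m=\frac{\kappa\varepsilon\tan\vartheta_m+2\sqrt{\delta_m}\,\epsilon}{1-\delta_m\epsilon^2}.
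\]
\end{corollary}

Here \eqref{eq:cond} is void if $n=1$, and it is read after multiplication by $\tan\vartheta_n$ if $\vartheta_n=0$. For $m=1$ the bound is $\kappa\varepsilon$.

\begin{proof}
The case $m=1$ is \eqref{eq:acc}. For $2\le m\le n$, condition \eqref{eq:cond} says that $\delta_n\epsilon^2<1$ and $(n-1)\hat\omega_n<1$. Then $\tau_m\le\delta_m\epsilon^2\le\sqrt{\delta_m}\,\epsilon<1$, so $\omega_m\le\hat\omega_m\le\hat\omega_n$, and Theorem~\ref{thm:space} applies.
\end{proof}

\begin{remark}
The same argument allows $2\sqrt{\delta_m}\,\epsilon$ to be replaced by the smaller quantity $\delta_m\epsilon^2$, both in $\hat\omega_m$ and, with $m=n$, in \eqref{eq:cond}. Thus the square root of the drift, which Remark~\ref{rem:sharp} shows to be necessary in the convergence bound, is not needed in the subspace bound.
\end{remark}

\section{Conclusions}\label{sec:5}
We have reproved the two main theorems of \cite{huang} under their original hypotheses. The convergence bound for LSQRNV comes from testing the orthogonality relation \eqref{eq:orth} with one Chebyshev vector, and its second term now has the best possible constant. The accuracy bound for LSQRNS comes from the diagonal dominance of the Gram matrix of the null space components, and it holds with a weaker restriction on the tolerance. Like the original results, these are statements in exact arithmetic that depend on the size of the drift. We have not addressed a priori bounds for the drift or the effect of rounding errors.

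\begin{thebibliography}{99}

\bibitem{avron}
H.~Avron, A.~Druinsky, and S.~Toledo,
\emph{Spectral condition-number estimation of large sparse matrices},
arXiv:1301.1107.

\bibitem{choi}
S.-C.~T. Choi,
\emph{Iterative Methods for Singular Linear Equations and Least-Squares Problems},
Ph.D. thesis, Stanford University, 2006.

\bibitem{davis}
C.~Davis and W.~M. Kahan,
\emph{The rotation of eigenvectors by a perturbation.~III},
SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{gotsman}
C.~Gotsman and S.~Toledo,
\emph{On the computation of null spaces of sparse rectangular matrices},
SIAM J. Matrix Anal. Appl., 30 (2008), pp.~445--463.

\bibitem{greenbaum}
A.~Greenbaum,
\emph{Iterative Methods for Solving Linear Systems},
SIAM, Philadelphia, 1997.

\bibitem{huang}
J.~Huang,
\emph{An LSQR-based algorithm for large-scale null space computations},
arXiv:2607.03341, 2026.

\bibitem{kressner}
D.~Kressner and N.~Shao,
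\emph{A randomized small-block Lanczos method for large-scale null space computations},
arXiv preprint, 2024.

\bibitem{lin}
C.-P. Lin, D.~Lu, and Z.~Bai,
\emph{Backward stability of explicit external deflation for the symmetric eigenvalue problem},
arXiv:2105.01298, 2021.

\bibitem{paige}
C.~C. Paige and M.~A. Saunders,
\emph{LSQR: An algorithm for sparse linear equations and sparse least squares},
ACM Trans. Math. Software, 8 (1982), pp.~43--71.

\end{thebibliography}
\end{document}
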